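# A Sharp Sample-Size Threshold for Maximum Monomial Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset with $N$ binary attributes admits $3^N$ monomials, and the *maximum monomial agreement* (MMA) problem asks for one that best discriminates between its positive and negative observations. We ask how many observations it takes to force an essentially exhaustive search, and show that the answer is $3^{N/2+o(N)}$. With at most $c^N$ observations, where $c<\sqrt3$, the branch-and-bound method of Eckstein and Goldberg can be implemented in time $O((3-\epsilon)^N)$. With $3^{N/2}$ observations, it may need $3^N/N^{O(1)}$ subproblems under every branching rule. The guarantee fails if one either replaces their inseparability bound by the earlier bound of Goldberg and Shan, or removes the absolute value from the objective. Finally, any algorithm that beats $3^N$ exponentially at the threshold would beat $2^\nu$ exponentially for satisfiability of polynomial-size CNF formulas with $\nu$ variables and unrestricted clause width.

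## 1 Problem Statement and Introduction

An instance of MMA consists of observations $A_1,\dots,A_M\in\{0,1\}^N$, weights $w(i)\ge0$, and a partition of $\{1,\dots,M\}$ into a positive class $\Omega^+$ and a negative class $\Omega^-$. Disjoint sets $J,C\subseteq\{1,\dots,N\}$ define the monomial $\prod_{j\in J}x_j\prod_{j\in C}(1-x_j)$, and $\mathrm{Cover}(J,C)$ indexes the observations on which it equals 1. The goal is to maximize

$$f(J,C)=\left|w(\mathrm{Cover}(J,C)\cap\Omega^+)-w(\mathrm{Cover}(J,C)\cap\Omega^-)\right|.\tag{1}$$

We write $f^*$ for the optimal value. Omitting the absolute value gives the *one-sided* problem, whose hardness has been studied in learning theory [7, 11].

Goldberg and Shan [8] solved MMA by branch and bound within a boosting procedure. Eckstein and Goldberg [6] tightened their bound by grouping observations that a subproblem can no longer separate, and demonstrated the resulting savings experimentally. We know of no earlier worst-case guarantee for these savings. The evident way to exploit a small dataset is to list only monomials with nonempty coverage, of which there are at most $\sum_s\binom Ns\min\{2^s,M\}$. For $M=c^N$, this quantity is exponentially smaller than $3^N$ only when $c<4^{1/3}\approx1.587$.

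Related work concerns other parameter regimes. Reductions to maximum-weight box and subarray problems are known in fixed dimension [2, 16], and exponential lower bounds on search trees are known for integer programs [5]. The closest result in technique is due to Gopalan, Levin and Wieder [9], who use Fourier analysis to count minimal skewed subcubes of bounded codimension under a probability distribution. Our subcubes have arbitrary codimension, and our parameter is the support size of a signed weight function.

We show that the inseparability bound guarantees exponential savings precisely when $c<\sqrt3\approx1.732$ (Theorems 2.2 and 2.5). Without inseparability, nearly exhaustive search can already be necessary at $c=1.65$, and without the absolute value at $c=4^{1/3}$ (Theorems 2.6 and 2.7). These results are unconditional. Section 3 gives a reduction from satisfiability as evidence that no other algorithm has a larger threshold.

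## 2 Branch and bound

We identify $(J,C)$ with the string $Q\in\{0,1,*\}^N$ having 1 on $J$, 0 on $C$ and $*$ elsewhere, and also with the subcube of vectors it covers. A *table* is a real or complex function $g$ on $\{0,1\}^N$, extended to strings by $g(Q)=\sum_{x\in Q}g(x)$. For tables on disjoint sets of coordinates, $(g\otimes g')(Q,Q')=g(Q)g'(Q')$. The table of an instance assigns to $x$ the positive weight at $x$ minus the negative weight at $x$, so that $f(Q)=|g(Q)|$.

A subproblem in [6] is a partition $(J,C,E,F)$ of the attributes. It represents the $3^{|F|}$ strings with 1 on $J$, 0 on $C$ and $*$ on $E$; the attributes in $F$ are *free*. For $y\in\{0,1\}^F$, let $Q_y$ be the represented string that equals $y$ on $F$. The nonempty coverages of the $Q_y$ are the inseparability classes within $\mathrm{Cover}(J,C)$, so the bound of [6] is

$$b(J,C,E)=\max\Big\{\sum_y\big(g(Q_y)\big)_+,\ \sum_y\big(-g(Q_y)\big)_+\Big\}.\tag{2}$$

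The simple bound of [8], used when $F\neq\emptyset$, is

$$b_{\rm gs}(J,C)=\max\{w(\mathrm{Cover}(J,C)\cap\Omega^+),\,w(\mathrm{Cover}(J,C)\cap\Omega^-)\}.$$

The search starts with all attributes free and repeatedly removes a subproblem from a queue. The subproblem is fathomed if its bound is at most the incumbent value. Otherwise, $(J,C)$ is compared with the incumbent and, if $F\ne\emptyset$, the subproblem is *branched*: its strings are partitioned among at most $2N+1$ children, each with fewer free attributes. *Ternary* branching moves one free attribute into $J$, $C$ or $E$. *Best-first* search always removes a subproblem of largest bound. One further pruning rule of [6] is treated after Theorem 2.5.

### 2.1 A second-moment inequality

We first show that, below the threshold, only an exponentially small fraction of the monomials can be nearly optimal. Let $H$ denote the binary entropy function.

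**Theorem 2.1.** *Let $1/4\le\alpha\le1/2$ and $\Delta=1-H(\alpha)$. If $M\le3^{\alpha N}$, then*

$$\sum_Q f(Q)^2\le 2\cdot3^N2^{-\Delta N}(f^*)^2.$$

*Proof.* We may assume $f^*=1$. Let $\hat g(T)=\sum_xg(x)(-1)^{\sum_{j\in T}x_j}$, and let $V(S)$ be the sum of $g(Q)^2$ over the strings whose non-star positions are exactly $S$. Parseval's identity on $\{0,1\}^S$ gives

$$V(S)=2^{-|S|}\sum_{T\subseteq S}\hat g(T)^2.$$

These $2^{|S|}$ subcubes are disjoint, so $V(S)\le\min\{2^{|S|},M\}$. For $0\le u\le1$ it follows that

$$P(u):=\sum_Tu^{|T|}\hat g(T)^2=\sum_S(2u)^{|S|}(1-u)^{N-|S|}V(S)\le\min\{(1+3u)^N,\,M(1+u)^N\}.\tag{3}$$

In particular, $\sum_Qg(Q)^2=(3/2)^NP(1/3)$.

Now take $u=\alpha/(1-\alpha)\in[1/3,1]$. If $|T|\le\alpha N$, then $3^{-|T|}\le u^{-\alpha N}(u/3)^{|T|}$. If $|T|>\alpha N$, then $3^{-|T|}\le(3u)^{-\alpha N}u^{|T|}$. Applying the first bound in (3) at $u/3$ and the second at $u$,

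$$P(1/3)\le u^{-\alpha N}\left(P(u/3)+3^{-\alpha N}P(u)\right)\le2u^{-\alpha N}(1+u)^N=2\cdot2^{H(\alpha)N}.\qquad\square$$

The absolute value in (1) enters through the estimate of $V(S)$, which requires that no subcube have a large negative value.

### 2.2 The search below the threshold

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, best-first search with the bound (2) branches $O(3^N2^{-0.6\Delta N})$ subproblems, whatever the branching rule. With ternary branching, in a fixed order or by the strong branching rule of [6], it can be implemented with $O(N3^N2^{-0.22\Delta N})$ arithmetic operations.*

*Proof.* If $f^*=0$, all bounds vanish and at most the root is branched. Assume $f^*>0$.

Every branched subproblem has bound at least $f^*$. This is clear once the incumbent is optimal. Until then, the queue holds a subproblem representing any fixed optimal monomial, and the claim follows from the best-first rule.

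By the Cauchy–Schwarz inequality, a branched subproblem with $r$ free attributes satisfies

$$(f^*)^2\le\Big(\sum_y|g(Q_y)|\Big)^2\le2^r\sum_yg(Q_y)^2.$$

Let $n_r$ be the number of such subproblems. None is an ancestor of another, so they represent disjoint sets of $3^r$ strings. With $\rho=2\cdot2^{-\Delta N}$, Theorem 2.1 therefore gives, for every $\theta\in[0,1]$,

$$n_r\le3^N\min\{3^{-r},2^r\rho\}\le3^N\rho^\theta(6^\theta/3)^r.\tag{4}$$

Since $6^{0.6}<3$, summing over $r$ proves the first claim.

For the second, store the $2^r$ numbers $g(Q_y)$ with each subproblem. The corresponding arrays of its three children are the two halves of this array and their sum. Strong branching compares the children's bounds for all choices of attribute, which takes $O(N2^r)$ operations; queue operations cost $O(N)$. Including initialization, the total is

$$O\Big(MN+2^N+N\sum_r2^rn_r\Big).$$

Since $6^{0.22}<3/2$, the claim follows from (4). □

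Thus, for each $c<\sqrt3$ there is an $\epsilon>0$ such that all instances with $M\le c^N$ are solved in $O((3-\epsilon)^N)$ operations.

### 2.3 The search at the threshold

The leaves of a completed search tree partition $\{0,1,*\}^N$, and each has $F=\emptyset$ or bound at most the optimal value. Our lower bounds use only these facts, so they hold for every branching rule and queue discipline, even with an optimal initial incumbent.

**Lemma 2.3.** *Let $Z$ be a set of at least $\gamma3^N$ strings. If every leaf with $r$ free attributes represents at most $L2^r$ members of $Z$, then there are at least $(\gamma/2)(\gamma/2L)^3\,3^N$ leaves.*

*Proof.* The leaves with $L(2/3)^r\le\gamma/2$ together represent at most $\gamma3^N/2$ members of $Z$. The other leaves represent at least $\gamma3^N/2$ members, and each has size $3^r\le(3/2)^{3r}<(2L/\gamma)^3$. □

Call a perfect matching of $\{1,\dots,n\}$ *proper* for $Q\in\{0,1,*\}^n$ if every matched pair carries two different symbols. Each matching is proper for $6^{n/2}$ strings. Given a family of matchings, a string is *private* to a member if that member alone is proper for it.

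**Lemma 2.4.** *Let $n$ be even and sufficiently large.*

*(a) A uniformly random perfect matching is proper for a given string with probability at most $(n+1)^2(2/3)^{n/2}$.*

*(b) There is a family $\Pi$ of perfect matchings with*

$$\frac{(3/2)^{n/2}}{20(n+1)^2}\le|\Pi|\le\frac{(3/2)^{n/2}}{4(n+1)^2},$$

*such that at most $n$ members are proper for any string, and every member has at least $6^{n/2}/2$ private strings.*

*Proof.* (a) Let the given string have symbol frequencies $p_0,p_1,p_*$, and draw $n$ independent symbols from this distribution. A fixed matching is proper with probability

$$(1-p_0^2-p_1^2-p_*^2)^{n/2}\le(2/3)^{n/2}.$$

The count vector $(np_0,np_1,np_*)$ is the most likely of at most $(n+1)^2$ possibilities [4, Section 11.1]. Conditioning on it yields a uniformly random rearrangement of the given string, which proves (a).

(b) Draw $R=\lfloor(3/2)^{n/2}/(4(n+1)^2)\rfloor$ independent matchings. For any string, the expected number of proper ones is at most $1/4$, so the probability of having $n$ or more is at most $4^{-n}$. Thus the probability that this happens for some string is at most $(3/4)^n$.

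Given one matching, each string for which it is proper fails to be private with probability at most $1/4$. By Markov's inequality, that matching has fewer than $6^{n/2}/2$ private strings with probability at most $1/2$. By Markov's inequality again, at least $R/4$ matchings have enough private strings with probability at least $1/3$. Choose an outcome with both properties, and keep these matchings. □

Order each pair of a matching $\pi$, and let $g_\pi$ be the tensor product, over its pairs, of the table with values $1$ at $01$, $-1$ at $10$, and $0$ at $00$ and $11$. Such products of differences are familiar from the theory of null designs [10]. We have $g_\pi(Q)=\pm1$ if $\pi$ is proper for $Q$, and $g_\pi(Q)=0$ otherwise.

**Theorem 2.5.** *For every large even $N$, there is an instance with unit weights and $M\le3^{N/2}$ on which every search tree using the bound (2) has $3^N/N^{O(1)}$ leaves.*

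*Proof.* Take $\Pi$ from Lemma 2.4 with $n=N$. For each $\pi\in\Pi$, list the $2^{N/2}$ vectors in the support of $g_\pi$, labeled by their signs. Then $g=\sum_\pi g_\pi$, $M\le3^{N/2}/(4(N+1)^2)$, and $f^*\le N$.

Let $Z$ be the set of strings with $g(Q)\ne0$. It includes all private strings, so $|Z|\ge3^N/(40(N+1)^2)$. At a leaf, $\sum_y|g(Q_y)|\le2f^*\le2N$, so at most $2N$ of the integers $g(Q_y)$ are nonzero. Any member of $Z$ represented by the leaf contains one of these subcubes $Q_y$, and each $Q_y$ lies in exactly $2^{|F|}$ represented subcubes. Lemma 2.3 now applies with $L=2N$. □

Eckstein and Goldberg also discard a child whose new literal leaves the coverage unchanged. Every monomial so discarded has a literal whose deletion preserves its coverage. An optimal monomial with the fewest literals therefore survives, and the subproblem count of Theorem 2.2 still holds.

Theorem 2.5 also survives this rule. Choose $O(N2^{3N/4})$ vectors meeting every subcube with at least $N/4$ stars; random vectors suffice by a union bound. Add each twice, with opposite labels. This preserves $g$ and the inequality $M\le3^{N/2}$, and no string with at least $N/4$ stars can now be discarded. The other strings are an exponentially small fraction of all strings, and may be removed from $Z$.

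### 2.4 The simple bound and the one-sided objective

For $M\le1.65^N$, Theorem 2.2 gives $O(2.994^N)$ subproblems. The simple bound has no such guarantee, even when no observation is repeated.

**Theorem 2.6.** *For every large $N$ divisible by 24, there is an instance with at most $1.65^N$ observations, all distinct, on which every search tree using $b_{\rm gs}$ has $3^N/N^{O(1)}$ leaves.*

*Proof.* Put $h=N/2$, draw $\lfloor1.36^h\rfloor$ independent random matchings, and let $g=\sum_\pi g_\pi$. List each $x$ with $g(x)\ne0$ once, with weight $|g(x)|$ and the corresponding label. Then $M\le2.72^h\le1.65^N$. By Lemma 2.4(a), the expected number of matchings proper for any given string is $o(1)$. As before, $f^*\le N$ with probability $1-o(1)$.

Call a string *balanced* if each symbol occurs $N/3$ times; there are at least $3^N/(N+1)^2$ such strings. Say that $\pi$ *meets* $Q$ if $Q$ contains a vector in the support of $g_\pi$, that is, if no pair reads $00$ or $11$. Assign the symbol pairs $\{*,*\}$, $\{0,1\}$, $\{0,*\}$, $\{1,*\}$ to $h/12$, $5h/12$, $h/4$, $h/4$ matched pairs, respectively. This shows that a fixed matching meets at least

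$$\binom{h}{h/12,\,5h/12,\,h/4,\,h/4}2^{11h/12}\ge6.68^h$$

balanced strings, where the inequality follows from Stirling's formula.

Since $1.36\cdot6.68>9$, a given balanced $Q$ is met by some drawn matching with probability $1-o(1)$. Take the first such matching and a vector $x\in Q$ in its support. No earlier matching has $x$ in its support, and with probability $1-o(1)$ no later one does, in which case $g(x)=\pm1$.

Hence, in some outcome, $f^*\le N$ and the set $Z$ of strings with nonempty coverage includes half of the balanced strings. A leaf with $F\ne\emptyset$ has $b_{\rm gs}\le N$, and so covers at most $2N$ observations. Each is covered by $2^{|F|}$ of its strings, so Lemma 2.3 applies with $L=2N$. □

For the one-sided problem of maximizing $g(Q)$, the inseparability bound is the first sum in (2).

**Theorem 2.7.** *For every large $N$ divisible by 3, there is a one-sided instance with $M=4^{N/3}$ on which every search tree using this bound has $3^N/N^{O(1)}$ leaves.*

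*Proof.* Draw $M$ independent uniform vectors. Independently make each one positive with weight 1 or negative with weight 2, with equal probabilities. Since $(3/2+4/9)/2<1$, every $Q$ satisfies $\mathbb E[(3/2)^{g(Q)}]\le1$. Thus $\max_Qg(Q)\le3N$ with probability at least $1-(8/9)^N$.

A balanced string covers each observation with probability $1/M$, so its coverage is a single positive observation with probability at least $1/(2e)$. In some outcome, therefore, the optimum is at most $3N$ and $Z=\{Q:g(Q)>0\}$ includes a sixth of the balanced strings. At a leaf, at most $3N$ of the $g(Q_y)$ are positive, and every represented member of $Z$ contains one of these $Q_y$. Apply Lemma 2.3 with $L=3N$. □

## 3 Beyond branch and bound

We now ask whether a different algorithm could have a larger threshold. Satisfiability with fixed clause width is no longer a useful source of hardness, in view of the recent subexponential algorithms [1, 3, 14]. We therefore start from polynomially many clauses of unrestricted width, for which we know of no algorithm meeting the conclusion below.

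**Theorem 3.1.** *Suppose that, for some $\epsilon>0$, a bounded-error randomized algorithm solves MMA in time $O((3-\epsilon)^N)$ on instances with $M\le3^{N/2}$ and integer weights of $O(N)$ bits. Then there is an $\epsilon'>0$ such that, for every integer $c\ge1$, satisfiability of CNF formulas with $\nu$ variables and at most $\nu^c$ clauses can be decided with bounded error in time $O((2-\epsilon')^\nu)$.*

As in the reductions of Lokshtanov, Marx and Saurabh [13], we encode groups of Boolean variables by groups of ternary symbols. The difficulty here is that a sparse table must recover these variables through subcube sums, while keeping all unintended sums below the optimum in absolute value.

### 3.1 The encoding tables

We first build tables of constant size, replacing the coefficient $-1$ in $g_\pi$ by nearby roots of unity.

**Lemma 3.2.** *Let $0<\delta\le1/10$ and let $K$ be a positive integer. There exist integers $n,\ell\ge1$, a number $\kappa\in(0,1/2]$ and a finite set $\Lambda$ with the following properties. For each $\lambda\in\Lambda$, there are sets $V_\lambda\subseteq\{0,1,*\}^n$ and $Y_\lambda\subseteq\{0,1\}^n$, a surjection $\beta_\lambda:V_\lambda\to\{0,1\}^\ell$, and a real table $g_\lambda$ supported on $Y_\lambda$, such that:*

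*(a) The sets $V_\lambda$ are disjoint. We have $g_\lambda(Q)=1$ on $V_\lambda$ and $|g_\lambda(Q)|\le1-\kappa$ elsewhere.*

*(b) For every Boolean function $\varphi$ on $\{0,1\}^\ell$ that depends on at most $K$ bits, some real table supported on $Y_\lambda$ has value $\varphi(\beta_\lambda(Q))$ at every $Q\in V_\lambda$.*

*(c) The numbers $e_\lambda(Q)=\max\{|g_\lambda(Q)|,1/|\Lambda|\}$ satisfy $\sum_\lambda e_\lambda(Q)\le2^{\delta n}$ for every $Q$.*

*(d) $2^{n/4}\le|\Lambda|\le(3/2)^{n/2}$, $\ |\Lambda|2^\ell\ge3^n2^{-\delta n}$, and $|Y_\lambda|\le2^{(1/2+\delta)n}$.*

*All these tables have algebraic entries.*

*Proof.* We choose a large even $d$, and then a large $t$. Let $\Pi$ be the family of Lemma 2.4 on $d$ coordinates. Choose an odd $q\ge3$ so large that $\zeta=-\exp(-\pi\mathrm i/q)$ satisfies $|1+\zeta|\le1/|\Pi|<1$. Note that $\zeta^q=1$, that $\zeta$ is not real, and that no power of $\zeta$ equals $-1$.

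For $s=\pm1$, define a table on two coordinates by $p_s(01)=1$, $p_s(10)=\zeta^s$ and $p_s(00)=p_s(11)=0$. It has value 1 on the strings $01,\,0{*},\,{*}1$, value $\zeta^s$ on $10,\,1{*},\,{*}0$, and value $1+\zeta^s$ on ${*}{*}$. Let $\Sigma$ consist of the first six of these strings.

*Aligned strings.* Take $t$ blocks of $d$ coordinates, and let $\Lambda=\Pi^t$. Each $\lambda=(\pi_1,\dots,\pi_t)$ divides the blocks into $td/2$ ordered pairs, which we number block by block. Choose vectors $a^1,\dots,a^D\in\{\pm1\}^{td/2}$ that exhibit every sign pattern on every set of $Kd/2$ positions. For fixed $K$ and $d$, a union bound shows that $D=O(\log t)$ random vectors suffice; compare [12].

Append groups numbered $0,\dots,D$, each consisting of $q$ padding pairs. Extend $a^i$ by $-1$ on group $i$ and by $+1$ on the other groups. There are now $n=td+O(\log t)$ coordinates. Using the pairs determined by $\lambda$, put

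$$B_{\lambda,i}=\bigotimes_jp_{a^i_j},\qquad B_\lambda=\frac1D\sum_{i=1}^D\operatorname{Re}B_{\lambda,i}.$$

Call $Q$ *aligned* if $B_{\lambda,i}(Q)=1$ for all $i$; all its pairs then lie in $\Sigma$. Each $B_{\lambda,i}(Q)$ is a power of $\zeta$ or has modulus below 1. Hence $B_\lambda(Q)=1$ for aligned $Q$, and $|B_\lambda(Q)|<1$ otherwise.

Any choice of pairs from $\Sigma$ in the blocks extends to an aligned string. Indeed, suppose the blocks contribute $\zeta^{s_i}$ to $B_{\lambda,i}$. Choose $u_0,\dots,u_D\in\{0,\dots,q-1\}$ with $2u_i\equiv s_i$ for $i\ge1$ and $\sum_{j=0}^Du_j\equiv0\pmod q$. Set $u_i$ pairs of group $i$ to $10$ and the rest to $01$. The $i$th exponent becomes $s_i+\sum_ju_j-2u_i\equiv0$.

*Reading blocks.* Every function $\varphi:\Sigma\to\mathbb C$ can be written as

$$\varphi(\sigma)=\frac{r_1(\sigma)}{p_1(\sigma)}+\frac{r_{-1}(\sigma)}{p_{-1}(\sigma)}\tag{5}$$

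for suitable tables $r_{\pm1}$. To see this, set $r_1(01)=\varphi(01)$, $r_1(10)=\zeta\varphi(10)$ and $r_{-1}(01)=r_{-1}(10)=0$. The conditions at $0{*}$ and ${*}0$ become

$$r_1(00)+r_{-1}(00)=\varphi(0{*})-\varphi(01),\qquad \zeta^{-1}r_1(00)+\zeta r_{-1}(00)=\varphi({*}0)-\varphi(10).$$

These are solvable because $\zeta\ne\zeta^{-1}$. The conditions at ${*}1$ and $1{*}$ determine $r_{\pm1}(11)$ in the same way.

Let $U$ be the set of pairs in at most $K$ blocks. Taking tensor products and linear combinations of (5), any function of $Q_U\in\Sigma^U$ has the form

$$\sum_{s\in\{\pm1\}^U}\frac{r_s(Q_U)}{\prod_{j\in U}p_{s_j}(Q_j)}$$

for some tables $r_s$. For each $s$, choose $i$ such that $a^i$ restricts to $s$ on $U$. On aligned strings, the reciprocal of the denominator equals $\prod_{j\notin U}p_{a^i_j}(Q_j)$. Substituting this product turns the sum into a table.

Taking real parts, every real function of at most $K$ blocks thus agrees on aligned strings with a real table. This table is supported on the set $Y_\lambda$ of vectors whose pairs outside some $K$ blocks all read $01$ or $10$. We have $|Y_\lambda|\le t^K2^{Kd/2}2^{n/2}$.

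*Verifying the properties.* Let $V_\lambda$ consist of the aligned strings whose $j$th block is private to $\pi_j$ for every $j$. These sets are disjoint. By the preceding step, there is a real table $T_\lambda$ supported on $Y_\lambda$ which, on aligned strings, counts the blocks failing this condition. Put $g_\lambda=B_\lambda-\eta_0T_\lambda$ for a sufficiently small rational $\eta_0>0$. As there are finitely many strings and labels, (a) holds for some rational $\kappa$.

Map the private strings of each matching onto $\{0,1\}^{\ell_0}$, where $\ell_0=\lfloor\log_2(6^{d/2}/2)\rfloor$. Applying these maps block by block defines a surjection $\beta_\lambda$ with $\ell=t\ell_0$, and (b) follows.

In each block, at most $d$ matchings are proper. Every other matching contributes a factor of modulus at most $1/|\Pi|$. Therefore $\sum_\lambda|B_\lambda(Q)|\le(d+1)^t$, and for small $\eta_0$,

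$$\sum_\lambda e_\lambda(Q)\le(d+1)^t+2.$$

Finally, $|\Lambda|=|\Pi|^t$ and $|\Lambda|2^\ell\ge\big(3^d/(80(d+1)^2)\big)^t$. Taking $d$ and then $t$ large gives (c) and (d). □

### 3.2 The reduction

*Proof of Theorem 3.1.* We will choose a small rational $\delta$ depending only on $\epsilon$. Apply Lemma 3.2 with $K=c+1$, and regard its objects as constants.

*Reducing the width.* We use Schuler's branching [15], with $k=\lceil\log_2^2\nu\rceil$. Let the formula have $m\le\nu^c$ clauses. While some clause has more than $k$ literals, either shorten it to its first $k$ literals or set all those literals to false. A branch has at most $m$ steps of the first kind and $\nu/k$ of the second. We obtain at most

$$\sum_{j\le\nu/k}(m+1)^j=2^{o(\nu)}$$

formulas, one of which is satisfiable if and only if the original is. It therefore suffices to treat formulas of width at most $k$, repeating the test $O(\nu)$ times on each to control the error.

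*Choosing a code.* Take $G$ groups of $n$ coordinates, and put $N=nG$, $s=\lceil\sqrt G\rceil$ and $\tau=(1-\kappa)^s$. Let $\rho$ be the largest integer power of 2 not exceeding $\tau2^{-\delta N}$, and let $a=\lfloor\log_2(\rho|\Lambda|^G)\rfloor-1$. Choose the least $G$ with $a+\ell G\ge\nu$, and add unused variables so that there are exactly $a+\ell G$. By (d), $N=\Theta(\nu)$ and

$$N\le\frac{\nu}{\log_23-2\delta}+o(\nu).\tag{6}$$

For a word $\omega\in\Lambda^G$ and a string $Q=(Q_1,\dots,Q_G)$, write

$$g_\omega=\bigotimes_ig_{\omega_i},\qquad V_\omega=\prod_iV_{\omega_i},\qquad e_\omega(Q)=\prod_ie_{\omega_i}(Q_i).$$

Call $\omega$ *close* to $Q$ if $Q_i\notin V_{\omega_i}$ for fewer than $s$ indices $i$. If $\omega$ is not close, then $e_\omega(Q)\le\tau$.

Sample each word independently with probability $\rho$, and delete every sampled word at Hamming distance less than $2s$ from another. The expected sample size $\rho|\Lambda|^G$ tends to infinity, and a sampled word is deleted with probability at most $\rho(G|\Lambda|)^{2s}=o(1)$. So, with probability $1-o(1)$, we can keep a set $W$ of exactly $2^a$ words. Since the $V_\lambda$ are disjoint, at most one word of $W$ is close to any $Q$.

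For fixed $Q$, let $X$ be the sum of $e_\omega(Q)/\tau$ over sampled words that are not close to $Q$. This is a sum of independent variables in $[0,1]$, and $\mathbb EX\le1$ by (c). Thus $\mathbb E\exp(X)\le\exp(2)$, and $\Pr[X>2N]\le\exp(2-2N)$. By a union bound, with probability $1-o(1)$,

$$\sum_{\omega\in W\text{ not close to }Q}e_\omega(Q)\le2N\tau\qquad\text{for all }Q.\tag{7}$$

*Encoding the clauses.* Randomly partition the variables into $a$ outer variables and $G$ sets of $\ell$ variables, one for each group. Any $K+1$ given variables fall in one group with probability $O(\nu^{-K})$. Hence, except with probability $O(mk^{K+1}\nu^{-K})=o(1)$, every clause has at most $K$ variables in each group.

Identify $W$ with the assignments to the outer variables. Through the maps $\beta_{\omega_i}$, a word $\omega\in W$ and a string $Q\in V_\omega$ specify a complete assignment, and every assignment arises in this way.

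For each clause $\psi$ not already satisfied by $\omega$, form a tensor product $v_{\omega,\psi}$ over the groups. Its $i$th factor is $g_{\omega_i}$ if $\psi$ has no variable in group $i$. Otherwise, it is the table from (b) that tests whether all literals of $\psi$ in that group are false. On $V_\omega$, the table $v_{\omega,\psi}$ indicates that $\psi$ is violated. Since there are finitely many tables in (b) and $e_\lambda>0$, there is a constant integer $\Gamma\ge1$ with $|v_{\omega,\psi}(Q)|\le\Gamma^ke_\omega(Q)$ for all $Q$. Define

$$\eta=\frac{\kappa^2}{m\Gamma^k},\qquad h_\omega=g_\omega-\eta\sum_\psi v_{\omega,\psi},\qquad h=\sum_{\omega\in W}h_\omega.$$

For every $Q$ we have $|h_\omega(Q)|\le(1+\kappa^2)e_\omega(Q)$. If $Q\notin V_\omega$, this is at most $(1+\kappa)(1-\kappa)\le1-\eta$. If $Q\in V_\omega$ and its assignment violates $j$ clauses, then $h_\omega(Q)=1-j\eta\in[0,1]$. By (7), words that are not close to $Q$ contribute at most $4N\tau$ in absolute value to $h(Q)$. Consequently,

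$$\max_Q|h(Q)|\ \begin{cases}\ge1-4N\tau&\text{if the formula is satisfiable,}\\ \le1-\eta+4N\tau&\text{otherwise.}\end{cases}$$

Rounding each entry to a multiple of $4^{-N}$, with error at most $4^{-N}$, changes each $h(Q)$ by at most $2^{-N}$. Since $\eta\ge2^{-O(\log^2N)}$ and $\tau=2^{-\Omega(\sqrt N)}$, the two cases remain distinguishable. Scaling gives integer weights of $O(N)$ bits.

*Size and running time.* By (d), $h$ has at most $3^{N/2}2^{\delta N}$ nonzero entries. Appending $\lceil2\delta N\rceil$ identically zero attributes preserves the optimum and gives an instance with $N'$ attributes and at most $3^{N'/2}$ observations. Up to polynomial factors, constructing $W$ takes time $|\Lambda|^{2G}\le(3/2)^N$, and constructing $h$ takes time $3^{N/2}2^{\delta N}\le2^N$. The total time is therefore

$$2^{o(\nu)}\left(2^N+(3-\epsilon)^{(1+2\delta)N}\right).$$

By (6), for sufficiently small $\delta$ this is $O((2-\epsilon')^\nu)$, with $\epsilon'>0$ independent of $c$. □

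Our results locate the point at which the guaranteed exponential savings disappear, but do not determine their size below that point. The exact worst-case exponent of the search tree for $M=c^N$, with $1<c<\sqrt3$, remains open.
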